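\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{The Momentum Budget of Multi-Tier Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hierarchical federated learning methods such as HierMo apply Nesterov momentum at several tiers, each on its own clock. We determine when such nested momentum converges, and how fast, for any number of tiers. Let tier $j$ apply the momentum factor $\gamma_j$ every $\tau_j$ iterations. For all nested periods and every learning rate $\eta\le1/\beta$, we prove that the method converges on all $\beta$-smooth strongly convex losses if and only if $\sum_j\gamma_j\le1$. With heterogeneous data, it converges to a neighborhood proportional to the gradient diversity. The proof shows that a whole hierarchy satisfies a Lyapunov inequality like that of a single Nesterov step, with no loss in the depth. This gives a convergence rate that we match with a lower bound up to universal constants. In particular, for large condition number $\kappa$, the best iteration complexity for a given split of the momentum is $\Theta(\sqrt{\kappa\bar\tau}\log(1/\epsilon))$, where $\bar\tau$ is the momentum-weighted mean period. For the HierMo update itself, with synchronized edge buffers, the exact convergence region is $\gamma+\gamma_a\le1$. Keeping those buffers private causes a second instability.
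\end{abstract}

\section{Introduction}

Federated Learning (FL) trains one model on data that stay with many workers~\cite{fedavg}. In large systems the workers are the leaves of a tree. Edge nodes aggregate nearby workers often, and the cloud aggregates the edge nodes rarely~\cite{hierfavg}. The tree makes an iteration cheaper, but it does not reduce the number of iterations that an ill-conditioned loss requires.

The classical way to reduce that number is momentum~\cite{nesterov}, and a tree offers several places for it. Yang et al.~\cite{hiermo} proposed HierMo, in which workers apply Nesterov momentum with factor $\gamma$ at every iteration and edge nodes apply it again with factor $\gamma_a$ every $\tau$ iterations. They report large empirical gains. Their analysis allows all $0<\gamma,\gamma_a<1$, uses constants defined along the trajectory, and compares upper bounds as the learning rate tends to zero. It leaves three questions open. Which combinations of momentum factors converge? How much do they accelerate? At which tiers should the momentum be placed?

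The difficulty is that the tiers interact. A displacement made by an upper tier enters the buffers of the lower tiers, which amplify it and feed it back upward. The system is forced periodically on several time scales, so it may resonate. Quadratics need not settle the matter, since the heavy-ball method can be stable on all quadratics of a class and still cycle on a strongly convex function of that class~\cite{lrp}.

In this paper, we answer the three questions for strongly convex losses. We study TierMo, a form of nested momentum defined for any depth, and the HierMo update itself. Our contributions are as follows.

\begin{itemize}
\item We prove that a cloud round of TierMo satisfies a one-step Nesterov inequality, whatever the depth and the periods (Theorem~\ref{thm:cert}).
\item We find the exact convergence region. It is $\sum_j\gamma_j\le1$, for all periods and all $\eta\le1/\beta$ (Theorem~\ref{thm:region}). Thus the tiers share one budget of momentum.
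\item We show that the rate is governed by two numbers, the unused budget and a weighted mean of the periods. The upper and lower bounds agree up to constants that do not depend on the depth (Theorems~\ref{thm:rate} and~\ref{thm:lower}).
\item We prove that the exact region for the HierMo update is $\gamma+\gamma_a\le1$, and that private edge buffers can destroy convergence inside this region (Theorems~\ref{thm:hiermo} and~\ref{thm:private}).
\item We determine which splits of the budget retain the full Nesterov speed (Theorem~\ref{thm:opt}).
\end{itemize}

Section~\ref{sec:related} reviews related work, and Section~\ref{sec:alg} defines the algorithms. Section~\ref{sec:theory} gives the convergence analysis, Section~\ref{sec:opt} optimizes the split of the momentum, and Section~\ref{sec:conclusion} concludes. Complete proofs are in the Appendix.

\section{Related Work}\label{sec:related}

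\subsection{Momentum in Optimization and Federated Learning}

Momentum at an aggregator is used in SlowMo~\cite{slowmo} and DiLoCo~\cite{diloco}. It is combined with worker momentum in FastSlowMo~\cite{fastslowmo}, DOMO~\cite{domo} and HierMo~\cite{hiermo}. Accelerated rates were proved by Yuan and Ma~\cite{fedac} for acceleration at the workers, and by Khaled et al.~\cite{khaled} for Nesterov momentum at the aggregator over plain local steps. After $K$ rounds of $\tau$ steps, the noiseless term in both convex bounds has order $1/(\tau K^2)$, which corresponds to $\sqrt{\kappa\tau}$ iterations under strong convexity. Those two works control the effect of noise more finely than we do.

The closest work on stability concerns quadratics. Agarwala~\cite{agarwala} studies two-phase optimizers with momentum, and Sharma et al.~\cite{sharma} give an exact mean-square stability condition for outer Nesterov momentum over inner stochastic gradient steps. We know of no earlier exact convergence region or tight rate for nested momentum beyond quadratics, even for two tiers.

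Our proof uses four known ideas. They are the one-step inequality of Beck and Teboulle~\cite{fista}, an auxiliary sequence that removes the momentum terms~\cite{ghadimi}, comparison points that move with the iterates~\cite{zamani}, and the recursive gluing of convergence certificates, as used for step-size schedules in~\cite{silver}. The new ingredient is an inequality that is preserved when a momentum tier is added.

\subsection{Multi-Tier Hierarchical Federated Learning}

Hierarchical averaging without momentum is analyzed in~\cite{hierfavg,castiglia}. Heterogeneity across tiers can be treated by gradient correction~\cite{mtgc} or by primal-dual updates on several time scales~\cite{jaillet}. Accelerated gradient sliding~\cite{sliding} nests two accelerated loops, with time-varying coefficients designed together with the proof. Here the factors are arbitrary constants, and the buffers persist across aggregations.

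\section{TierMo Problem Formulation}\label{sec:alg}

\subsection{Overview}

Consider a tree with $m$ tiers. Tier 1 consists of the workers, and tier $m$ is the cloud. Worker $i$ has a differentiable loss $F_i:\mathbb R^d\to\mathbb R$ and a weight $w_i>0$, with $\sum_iw_i=1$. The goal is to minimize $F=\sum_iw_iF_i$.

Tier $j$ has a momentum factor $\gamma_j\ge0$ and a period $\tau_j$. The periods are nested: $\tau_1=1$, and $\tau_j$ divides $\tau_{j+1}$. A \emph{cloud round} is an interval between consecutive multiples of $n=\tau_m$. Table~\ref{tab:notation} lists the key notation.

\begin{table}[h]
\centering
\caption{Key Notations}\label{tab:notation}
\begin{tabular}{ll}
\hline
$\eta$ & learning rate\\
$\gamma_j,\ \tau_j$ & momentum factor and period of tier $j$\\
$n=\tau_m$ & length of a cloud round\\
$\Gamma=\sum_j\gamma_j$ & total momentum\\
$\nu=1-\Gamma$ & unused budget\\
$M=\sum_j\gamma_j\tau_j+\nu n$ & mean period, with the unused budget assigned to the cloud\\
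$\beta,\ \mu,\ \kappa=\beta/\mu$ & smoothness, strong convexity, condition number\\
$\delta$ & gradient diversity\\
\hline
\end{tabular}
\end{table}

\subsection{TierMo Algorithm}

In Algorithm~\ref{alg:tiermo}, each tier stores the model that it saw at its previous activation and extrapolates away from it. The buffer $b_{i,j}$ is common to all workers below one node of tier $j$, so it can be kept at that node. Only $y_i$ and $\sum_j\gamma_jb_{i,j}$ must be sent upward. Hence a message contains two vectors at any depth.

\begin{algorithm}[h]
\caption{TierMo algorithm.}\label{alg:tiermo}
\begin{algorithmic}[1]
\STATE Initialize $x_i=b_{i,1}=\dots=b_{i,m}=x^0$ for every worker $i$.
\FOR{$t=1,2,\ldots$}
\STATE $y_i\gets x_i-\eta\nabla F_i(x_i)$ for every $i$.
\STATE $J\gets\max\{j:\tau_j\text{ divides }t\}$.
\STATE Below each node of tier $J$, replace $y_i,b_{i,1},\dots,b_{i,J}$ by their weighted averages.
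\STATE $x_i\gets y_i+\sum_{j\le J}\gamma_j(y_i-b_{i,j})$ for every $i$.
\STATE $b_{i,j}\gets y_i$ for every $i$ and $j\le J$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Relation to HierMo}

HierMo~\cite{hiermo} has periods $(1,\tau,\tau\pi)$ and factors $(\gamma,\gamma_a,0)$. It differs from TierMo in two ways. First, the edge extrapolates a model that the workers have already extrapolated. The network averages therefore obey
\begin{equation}\label{eq:hiermo}
y^t=x^{t-1}-\eta g^t,\qquad x_-^t=y^t+\gamma(y^t-y^{t-1}),\qquad
x^t=\begin{cases}x_-^t+\gamma_a(x_-^t-x_-^{t-\tau})&\text{if }\tau\mid t,\\ x_-^t&\text{otherwise,}\end{cases}
\end{equation}
where $g^t$ is the average gradient and $x^0_-=y^0=x^0$. Second, the cloud averages $x$ and $y$, but each edge keeps its buffer $x_-$ private. We call the version in which the cloud also averages this buffer \emph{synchronized HierMo}. It coincides with the published algorithm when there is one edge node or when all losses are equal.

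\section{Convergence Analysis of TierMo}\label{sec:theory}

We first reduce a cloud round to one inequality. We then derive the convergence region and the rate, and finally return to HierMo.

\subsection{Preliminaries}

\begin{assumption}\label{as:1}
$F$ is $\beta$-smooth and $\mu$-strongly convex with minimizer $x^*$, and $0<\eta\le1/\beta$.
\end{assumption}

\begin{assumption}[Bounded diversity]\label{as:2}
$\|\nabla F_i(x)-\nabla F(x)\|\le\delta$ for all $i$ and $x$.
\end{assumption}

\begin{definition}\label{def:conv}
An algorithm with given parameters is \emph{convergent} if for every $\mu\in(0,\beta]$ there are $C<\infty$ and $q<1$ such that, for all losses satisfying Assumptions~\ref{as:1} and~\ref{as:2},
\[
\|x_i^t-x^*\|\le Cq^t\|x^0-x^*\|+C\delta\qquad\text{for all }i,\ t\text{ and }x^0.
\]
\end{definition}

\subsection{Virtual Update}

Let $x^t$ and $y^t$ be the weighted averages over all workers, and let $g^t=\sum_iw_i\nabla F_i(x_i^{t-1})$. Aggregation preserves these averages, so with $y^0=x^0$,
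\begin{equation}\label{eq:rec}
y^t=x^{t-1}-\eta g^t,\qquad x^t=y^t+\sum_{j:\,\tau_j\mid t}\gamma_j\,(y^t-y^{t-\tau_j}).
\end{equation}
As in~\cite{hiermo}, the \emph{virtual update} is the same recursion with $g^t=\nabla F(x^{t-1})$.

For an interval $[s,s+\ell]$, define the incoming momentum, its value after adding the gradient steps, and the displacement:
\[
P=x^s-y^s,\qquad Q=P-\eta\sum_{t=s+1}^{s+\ell}g^t,\qquad \Delta=y^{s+\ell}-y^s.
\]
For a convex function $f$, define the \emph{defect} of step $t$ at a point $v$ by
\[
\varepsilon_t(v)=f(y^t)-f(v)-\frac{\|x^{t-1}-v\|^2-\|y^t-v\|^2}{2\eta}
=f(y^t)-f(v)-\langle g^t,y^t-v\rangle-\frac\eta2\|g^t\|^2 .
\]
For the virtual update and $f=F$, all defects are nonpositive~\cite{fista}.

\begin{definition}\label{def:cert}
The interval $[s,s+\ell]$ has a \emph{$(\Theta,\bar\nu,c)$-certificate} if the following holds. For every $\psi\in[0,\bar\nu/2]$, every point $u$, and every convex $f$ that is finite at $u,y^s,\dots,y^{s+\ell}$,
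\begin{align}
&\frac\ell\Theta\big[f(y^{s+\ell})-f(y^s)\big]+\ell\psi\big[f(y^s)-f(u)\big]\nonumber\\
&\qquad\le\frac1{2\eta}\Big(\|P-\psi(u-y^s)\|^2-\|Q-\psi(u-y^s)\|^2-c\,\|Q-\Delta/\Theta\|^2\Big)+\sum_{t=s+1}^{s+\ell}\omega_t\,\varepsilon_t(u_t).\label{eq:cert}
\end{align}
Here $1\le\omega_t\le\ell/\Theta$, and $u_t$ is a convex combination of $u,y^s,\dots,y^{t-1}$. The weights $\omega_t$ and the coefficients of these combinations depend only on $\psi$, the factors and the periods.
\end{definition}

For $\ell=\Theta=1$, this is the inequality on which Nesterov's analysis rests.

\subsection{Convergence Analysis}

\begin{theorem}\label{thm:cert}
Let $\Gamma\le1$. There is a number $\phi\in[M/2,M]$, depending only on the factors and periods, such that $\alpha=\nu n/\phi\le1$ and every cloud round of \eqref{eq:rec} has an $\big(n/\phi,\ \nu,\ \alpha/(2-\alpha)\big)$-certificate. This holds for arbitrary $x^0$, $y^0$ and $g^t$.
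\end{theorem}

\begin{proof}[Proof sketch]
We add the inequalities of consecutive blocks of one tier with increasing weights, and move the comparison point of each block toward the start of the first. The intermediate function values cancel. The last squared norm in \eqref{eq:cert} pays for each change of weight. The range $\psi\le\bar\nu/2$ and the constant $\alpha/(2-\alpha)$ then reappear at the next tier. See Appendix~\ref{app:cert}.
\end{proof}

\begin{theorem}\label{thm:region}
For every depth, all nested periods and every $\eta\in(0,1/\beta]$, TierMo is convergent if and only if
\[
\gamma_1+\gamma_2+\dots+\gamma_m\le1 .
\]
If the sum exceeds one, then for every $\eta>0$ there are unbounded runs with identical workers in dimension one. They occur on $\mu x^2/2$ for all small $\mu>0$, and on the Huber loss.
\end{theorem}

\begin{proof}[Proof sketch]
Theorem~\ref{thm:cert} with $\psi=0$ gives an energy that decreases in every cloud round. If $\Gamma>1$, the momentum grows geometrically even without gradients. See Appendix~\ref{app:region}.
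\end{proof}

\begin{observation}
\textup{The periods do not appear in the condition, but it matters that they are regular. Take two tiers with $\gamma_1=0$, let round $k$ have length $\ell_k\in\{1,4\}$, and let $F=\mu x^2/2$ with $\eta\mu=h^2$. Then $y_{k+1}=(1-h^2)^{\ell_k}\big(y_k+\gamma_2(y_k-y_{k-1})\big)$. For $\gamma_2=1$, this discretizes $\ddot y=-\ell y$ with step $h$. Alternate a quarter of an oscillation with $\ell=1$ and a quarter with $\ell=4$. As $h\to0$, the map of one cycle tends to $\operatorname{diag}(-1/2,-2)$. By continuity, the method is unstable for small $h$ and some $\gamma_2<1$. So Theorem~\ref{thm:region} cannot follow from an argument that treats the buffers merely as delayed models.}
\end{observation}

We next give an explicit rate. Write $G=F(x^0)-F(x^*)$ and $R=\|x^0-x^*\|$. In the following theorem the workers may use unbiased gradient estimates, provided that $g^t$ has conditional variance at most $\sigma^2$. Put
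\[
\bar\varepsilon=\eta\sigma^2+\frac\beta2\,\sup_t\E\sum_iw_i\|x_i^t-x^t\|^2 .
\]
With exact gradients, $\bar\varepsilon=O(\delta^2)$ for a fixed schedule (Appendix~\ref{app:region}), and $\bar\varepsilon=0$ for identical losses.

\begin{theorem}\label{thm:rate}
Let Assumption~\ref{as:1} hold, let every $F_i$ be convex and $\beta$-smooth, and let $\Gamma<1$. For every positive multiple $T$ of $n$,
\begin{equation}\label{eq:rate}
\E F(y^T)-F(x^*)\le e^{-T/T_*}\Big(G+\frac{\nu^2R^2}{2\eta M}\Big)+T_*\bar\varepsilon,
\qquad T_*=\frac{4M}\nu+\frac{2\nu}{\eta\mu}.
\end{equation}
If $F$ is only convex and $x^*$ is a minimizer, the mean $\bar y$ of $y^0,y^n,\dots,y^{T-n}$ satisfies
\begin{equation}\label{eq:convex}
\E F(\bar y)-F(x^*)\le\frac{2MG}{\nu T}+\frac{\nu R^2}{2\eta T}+\frac{2M\bar\varepsilon}\nu .
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:rate}.
\end{proof}

\begin{theorem}\label{thm:lower}
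Let $\Gamma\le1$ and $n\le\frac16\sqrt{M/(\eta\mu)}$. Run TierMo from $x^0\ne0$ with all losses equal to $\mu x^2/2$, and let $\varrho=\limsup_k|y^{kn}|^{1/(kn)}$. Then
\[
\varrho\ge\exp\big(-6\sqrt{\eta\mu/M}\big).
\]
If also $\nu\ge\eta\mu n$, then $\varrho\ge\exp(-128/T_*)$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\begin{observation}
\textup{Whenever $\Gamma<1$, both conditions of Theorem~\ref{thm:lower} hold for all sufficiently ill-conditioned problems. The worst-case time constant is then $T_*$ up to a universal factor. In this sense the hierarchy moves like one particle with mass $M$ and friction $\nu$. The factor $\gamma_j$ removes the same amount of friction at every tier, but it contributes $\gam" + "ma_j\tau_j$ to the mass.}
\end{observation}

\subsection{Consequences for HierMo}

Recursion \eqref{eq:hiermo} carries one more vector between rounds than \eqref{eq:rec}. The convergence region is nevertheless the same.

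\begin{theorem}\label{thm:hiermo}
For all $\tau,\pi\ge1$, $\gamma,\gamma_a\ge0$ and $\eta\in(0,1/\beta]$, synchronized HierMo is convergent if and only if $\gamma+\gamma_a\le1$. If $\gamma+\gamma_a>1$, the divergent examples of Theorem~\ref{thm:region} apply to both the synchronized and the published algorithm.
\end{theorem}

\begin{proof}[Proof sketch]
The certificate of an edge round is convex in $\gamma_a/(1-\gamma)$, so it suffices to treat the values $0$ and $1$. At the value $1$, the extra vector is absorbed into the energy. See Appendix~\ref{app:hiermo}.
\end{proof}

The Huber example is Lipschitz and smooth and has no diversity, so it meets the three assumptions of~\cite{hiermo}. Thus the iterates can diverge on half of the parameter square allowed there, however small the learning rate is. Private buffers impose a further restriction, because an edge treats the cloud's correction as its own progress and extrapolates it.

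\begin{theorem}\label{thm:private}
Let $\xi=\gamma_a(1+\gamma+\dots+\gamma^\tau)$, and suppose that $\xi+\xi^2+\dots+\xi^{\pi-1}>1$. Take two equally weighted edges with one worker each and losses $\mu x^2/2\pm\delta x$. For all $\eta,\delta>0$ and all sufficiently small $\mu>0$, the worker models of the published HierMo are unbounded.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:private}.
\end{proof}

The condition holds for long enough periods whenever $\gamma+2\gamma_a>1$. The experiments of~\cite{hiermo} use $\gamma=\gamma_a=1/2$. This point lies exactly on the boundary in Theorem~\ref{thm:hiermo}, and it satisfies the condition of Theorem~\ref{thm:private} for every $\tau$ as soon as $\pi\ge3$.

\section{Momentum Allocation Across Tiers}\label{sec:opt}

Fix shares $\hat\gamma_j\ge0$ with sum one, and let $\gamma_j=\Gamma\hat\gamma_j$. Put $\bar\tau=\sum_j\hat\gamma_j\tau_j$. We optimize the total momentum and the learning rate.

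\begin{theorem}\label{thm:opt}
Let the losses be as in Theorem~\ref{thm:rate}, and let $n\le\frac16\sqrt{\kappa\bar\tau}$. With $\eta=1/\beta$ and $\Gamma=1-\sqrt{\bar\tau/\kappa}$, every multiple $T$ of $n$ satisfies
\[
\E F(y^T)-F(x^*)\le2G\exp\Big(-\frac T{7\sqrt{\kappa\bar\tau}}\Big)+7\sqrt{\kappa\bar\tau}\,\bar\varepsilon .
\]
Conversely, for all $\eta\le1/\beta$ and $\Gamma\le1$, the run in Theorem~\ref{thm:lower} has $\varrho\ge\exp(-6/\sqrt{\kappa\bar\tau})$.
\end{theorem}

\begin{proof}
Since $n\ge\bar\tau$, we have $M=\Gamma\bar\tau+\nu n\ge\bar\tau$. The converse now follows from Theorem~\ref{thm:lower}. For the stated parameters, $\nu n\le\bar\tau/6$, so $M\le7\bar\tau/6$ and $T_*\le7\sqrt{\kappa\bar\tau}$. Also $\nu^2R^2/(2\eta M)\le\mu R^2/2\le G$. Apply \eqref{eq:rate}.
\end{proof}

Momentum at one aggregator of period $\tau$ therefore gives the time constant $\Theta(\sqrt{\kappa\tau})$. Splitting it equally between the workers and that aggregator changes only the constant. The full Nesterov speed $\sqrt\kappa$ is reached exactly when $\sum_j\hat\gamma_j\tau_j=O(1)$.

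This speed is available without telling the lower tiers the condition number. Suppose that $n\le\sqrt{\kappa/m}$, and set
\[
\gamma_j=\frac1{\tau_j}-\frac1{\tau_{j+1}}\quad(j<m),\qquad\gamma_m=\frac1n-\sqrt{\frac m\kappa},\qquad\eta=\frac1\beta .
\]
Then $\nu=\sqrt{m/\kappa}$ and $M\le m$, so $T_*\le6\sqrt{m\kappa}$. All the loops are accelerated at once, the time constant does not depend on the periods, and only the cloud's factor involves $\kappa$.

\section{Conclusion}\label{sec:conclusion}

Nested Nesterov momentum converges on smooth strongly convex losses exactly when its factors sum to at most one. This holds at every depth, for all nested periods, and up to the learning rate $1/\beta$. The speed is set by the unused budget and the momentum-weighted mean period.

The results have three limits. They do not cover non-convex global losses. The tight rates concern TierMo in the range of Theorem~\ref{thm:lower}, whereas for $\Gamma=1$ and for \eqref{eq:hiermo} we prove linear convergence without a sharp rate. Finally, we have not optimized the error floor caused by diversity and noise.

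\appendix

\subsection{Proof of Theorem~\ref{thm:cert}}\label{app:cert}

\subsubsection{Equivalent Update}
Let $a_j(t)=\tau_j\lfloor t/\tau_j\rfloor$ and $I^t=x^t-\sum_j\gamma_jy^{a_j(t)}$. By \eqref{eq:rec},
\begin{equation}\label{eq:inv}
I^t=y^t-\sum_j\gamma_jy^{a_j(t-1)}=I^{t-1}-\eta g^t .
\end{equation}
A \emph{tier-$j$ block} is an interval between consecutive multiples of $\tau_j$. Put $\nu_j=1-\sum_{i\le j}\gamma_i$. Suppose that a tier-$j$ block ends at a time $t$ at which no higher tier is active. Summing \eqref{eq:inv} over the block gives
\begin{equation}\label{eq:link}
x^t-y^t=Q-\nu_j\Delta .
\end{equation}
These identities hold for every value of $\Gamma$.

\subsubsection{Prerequisite Lemmas}
For $\alpha\in[0,1]$, put $r=1-\alpha$, $S_i=1+r+\dots+r^{i-1}$ and $W_i=i/S_i$. From $rS_{i-1}=S_i-1$ we obtain, for $i\ge2$,
\begin{equation}\label{eq:Wid}
(W_{i-1}-rW_i)\,S_{i-1}=W_i-1 .
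\end{equation}

\begin{lemma}\label{lem:scalar}
For $0<\alpha\le1$ and $i\ge2$,
\begin{align}
&\frac\alpha2\le W_i-W_{i-1}\le\min\Big\{\alpha,\ \frac\alpha2W_i\Big\},\label{eq:sa}\\
&W_i-1\ge\frac{1-r^{i-1}}{1+r^{i-1}},\label{eq:sb}\\
&\frac{(S_i-1)^2}{W_i-1}+\frac{2-\alpha}{\alpha W_i}\le\frac{S_i^2}{W_{i+1}-1}.\label{eq:sc}
\end{align}
\end{lemma}

\begin{proof}
Let $A=i-S_i=\sum_{l=1}^{i-1}(1-r^l)$ and $B=1-r^i=\alpha S_i$. The sequence $1-r^l$ is concave, nondecreasing, and zero at $l=0$. Hence
\begin{equation}\label{eq:AB}
A\ge\frac i2(1-r^{i-1}),\qquad\frac{i-1}2B\le A\le(i-1)B .
\end{equation}
The first inequality is equivalent to \eqref{eq:sb}. Dividing it by $S_i$ gives $W_i-1\ge\frac\alpha2W_iS_{i-1}$. By \eqref{eq:Wid}, this means $W_i-W_{i-1}\le\frac\alpha2W_i$.

The other two bounds in \eqref{eq:sa} are clear for $r=0$. For $r=e^{-b}$ we have
\[
\frac{W_i}\alpha-\frac i2=\frac i2\coth\frac{ib}2,\qquad\frac{W_i}\alpha-i=\frac i{e^{ib}-1}.
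\]
The first expression increases with $i$ and the second decreases, which proves both bounds.

Finally, divide \eqref{eq:sc} by $S_i^2$ and add one to each side. It becomes
\[
\frac{(i-1)^2}{iA}+\frac2{iB}\le\frac{i+1}{A+B}.
\]
Clearing denominators gives $\big(2A-(i-1)B\big)\big(A-(i-1)B\big)\le0$, which holds by \eqref{eq:AB}.
\end{proof}

\begin{lemma}\label{lem:glue}
Let $\alpha=\bar\nu\Theta\in[0,1]$ and $c=\alpha/(2-\alpha)$. Consider $k$ consecutive intervals of length $\ell$, each with a $(\Theta,\bar\nu,c)$-certificate, whose data satisfy $P_{i+1}=Q_i-\bar\nu\Delta_i$ for $i<k$. Then their union has an $(S_k\Theta,\ \bar\nu,\ W_{k+1}-1)$-certificate.
\end{lemma}

\begin{proof}
If $\alpha=0$, then $\psi=0$, $S_k=k$ and $W_{k+1}=1$, and we add the $k$ inequalities. Let $\alpha>0$. We use induction on the number $i$ of intervals. The case $i=1$ holds because $W_2-1=c$.

Let $y_0,y_1,\dots$ be the values of $y$ at the endpoints. Translate so that $y_0=0$ and $f(0)=0$. Let $\bar Q_i$ be the vector $Q$ of the union of the first $i$ intervals, and put $\bar m_i=y_i/(S_i\Theta)$. The linking relation gives
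\[
\bar Q_{i-1}=P_i+\bar\nu y_{i-1},\qquad\bar Q_i=Q_i+\bar\nu y_{i-1}.
\]

Fix $u$ and $\psi\le\bar\nu/2$, and set
\[
\Lambda=\frac{W_i-W_{i-1}}\Theta,\qquad\psi'=\frac\Lambda{W_i},\qquad u'=\frac\psi\Lambda\,u .
\]
By \eqref{eq:sa}, $\psi\le\Lambda$ and $\psi'\le\bar\nu/2$. In particular, $u'$ is a convex combination of $u$ and $y_0$, and $\Lambda f(u')\le\psi f(u)$. Take the certificate of the first $i-1$ intervals at $(\psi,u)$, and add $W_i$ times the certificate of interval $i$ at $(\psi',u')$.

\emph{Function values.} The coefficient of $f(y_{i-1})$ is $\frac\ell\Theta(W_{i-1}-W_i)+\ell\Lambda=0$. So the left side is at least
\[
\frac{i\ell}{S_i\Theta}f(y_i)-i\ell\psi f(u),
\]
as required.

\emph{Squared norms.} By \eqref{eq:Wid}, $(\bar\nu W_i-\Lambda)y_{i-1}=(W_i-1)\bar m_{i-1}$. Therefore
\[
P_i-\psi'(u'-y_{i-1})=\bar Q_{i-1}-z,\qquad Q_i-\psi'(u'-y_{i-1})=\bar Q_i-z,\qquad z=\frac{\psi u+(W_i-1)\bar m_{i-1}}{W_i}.
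\]
A difference of squared distances to $z$ is affine in $z$, so
\begin{align*}
W_i\big(\|\bar Q_{i-1}-z\|^2-\|\bar Q_i-z\|^2\big)={}&\|\bar Q_{i-1}-\psi u\|^2-\|\bar Q_i-\psi u\|^2\\
&+(W_i-1)\big(\|\bar Q_{i-1}-\bar m_{i-1}\|^2-\|\bar Q_i-\bar m_{i-1}\|^2\big).
\end{align*}
Both positive terms cancel against the certificate of the first $i-1$ intervals. With $e=Q_i-\Delta_i/\Theta$ and $e'=\bar Q_i-\bar m_{i-1}$, the squared norms that remain are
\begin{equation}\label{eq:remain}
\|P_1-\psi u\|^2-\|\bar Q_i-\psi u\|^2-(W_i-1)\|e'\|^2-W_ic\,\|e\|^2 .
\end{equation}
Substituting the definitions gives
\begin{equation}\label{eq:ee}
S_i(\bar Q_i-\bar m_i)=(S_i-1)e'+e .
\end{equation}
By the Cauchy--Schwarz inequality and \eqref{eq:sc},
\[
(W_{i+1}-1)\|\bar Q_i-\bar m_i\|^2\le(W_i-1)\|e'\|^2+W_ic\,\|e\|^2 .
\]

\emph{Defects.} The weights of interval $i$ are multiplied by $W_i$. Since $1=W_1\le\dots\le W_i$, all weights lie in $[1,W_i\ell/\Theta]=[1,i\ell/(S_i\Theta)]$. The points $u_t$ remain fixed convex combinations of the required form.
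\end{proof}

\subsubsection{Derivation of Theorem~\ref{thm:cert}}
We show by induction that every tier-$j$ block has a $(\Theta_j,\nu_j,\alpha_j/(2-\alpha_j))$-certificate, where $\alpha_j=\nu_j\Theta_j\in[0,1]$.

For a single step, take $\Theta_1=1$. Then $Q=\Delta$. Put $\omega_{s+1}=1$ and $u_{s+1}=(1-\psi)y^s+\psi u$. Inequality \eqref{eq:cert} follows, for any $c$, from the definition of the defect and the convexity of $f$.

A tier-$(j+1)$ block consists of $k=\tau_{j+1}/\tau_j$ tier-$j$ blocks, linked by \eqref{eq:link}. Apply Lemma~\ref{lem:glue} with $\bar\nu=\nu_j$, and put $\Theta_{j+1}=S_k\Theta_j$. Since $0\le\nu_{j+1}\le\nu_j$,
\[
0\le\alpha_{j+1}\le\alpha_jS_k=1-r^k\le1 .
\]
By \eqref{eq:sb}, which is trivial for $\alpha_j=0$,
\[
W_{k+1}-1\ge\frac{1-r^k}{1+r^k}\ge\frac{\alpha_{j+1}}{2-\alpha_{j+1}}.
\]
A certificate remains valid when $\bar\nu$ or $c$ is decreased. This completes the induction.

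Put $\phi_j=\tau_j/\Theta_j$. Then $\phi_1=1$, $\phi_{j+1}=W_k\phi_j$ and $\alpha_j\phi_j=\nu_j\tau_j$. Summing \eqref{eq:sa} gives
\[
\tfrac12\nu_j(\tau_{j+1}-\tau_j)\le\phi_{j+1}-\phi_j\le\nu_j(\tau_{j+1}-\tau_j).
\]
Since $M=1+\sum_{j<m}\nu_j(\tau_{j+1}-\tau_j)$, the number $\phi=\phi_m$ lies in $[M/2,M]$. \hfill$\square$

The same induction shows that $\Delta=\Theta_jP$ when all gradients vanish, because then $P_{i+1}=rP_i$. From now on, $\Theta=\Theta_m=n/\phi$.

\subsection{Proof of Theorem~\ref{thm:region}}\label{app:region}

Constants denoted by $C$ depend only on the parameters of the algorithm and on $\mu$ and $\beta$. The first three parts assume $\Gamma\le1$.

\subsubsection{An Energy for the Virtual Update}
Let $H$ be the convex conjugate of $F$. Since $\eta\le1/\beta$, the function $H-\frac\eta2\|\cdot\|^2$ is convex and $(1/\mu)$-smooth. Let $f$ be its conjugate, which may take the value $+\infty$. Then $f$ is $\mu$-strongly convex, its minimizer is $x^*$, and $\nabla F(x)\in\partial f(x-\eta\nabla F(x))$ for every $x$. Shift $f$ so that $f(x^*)=0$. Along the virtual update, $g^t\in\partial f(y^t)$ for $t\ge1$, and so
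\begin{equation}\label{eq:defect}
\varepsilon_t(v)\le-\frac\eta2\|g^t\|^2-\frac\mu2\|y^t-v\|^2 .
\end{equation}

Start from arbitrary $x^0$ and $y^0$. Let $P_k,Q_k,\Delta_k$ be the data of the round $[kn,(k+1)n]$, and put $e_k=Q_k-\Delta_k/\Theta$, $r=1-\alpha$ and $c=\alpha/(2-\alpha)$. By \eqref{eq:link},
\begin{equation}\label{eq:Pnext}
P_{k+1}=Q_k-\nu\Delta_k=rQ_k+\alpha e_k .
\end{equation}
It follows that $\|P_{k+1}\|^2\le\|Q_k\|^2+c\|e_k\|^2$. This is immediate for $\alpha=0$. Otherwise use Cauchy--Schwarz and $r^2+\alpha^2/c=1$.

Apply Theorem~\ref{thm:cert} with $\psi=0$ and $u=y^{kn}$, for $k\ge1$. Let $D_k$ be the largest value of $\|y^t-y^{kn}\|$ in the round. Each $u_t$ lies in the convex hull of the earlier iterates of the round, so $D_k\le\sum_t\|y^t-u_t\|$. With $E_k=\phi f(y^{kn})+\|P_k\|^2/(2\eta)$, inequalities \eqref{eq:cert} and \eqref{eq:defect} give
\begin{equation}\label{eq:diss}
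E_{k+1}\le E_k-\frac\mu{2n}D_k^2 .
\end{equation}

\subsubsection{Linear Convergence}
The vectors $x^t-y^t$ and $\eta g^t=x^{t-1}-y^t$ are fixed linear combinations of recent increments of $y$. Also $f(y^t)\le\|g^t\|^2/(2\mu)$. Hence there are fixed integers $l$ and $k_0$ such that, for $k\ge k_0+l$,
\[
E_k\le C\sum_{i=1}^lD_{k-i}^2\le\frac{2nC}\mu\,(E_{k-l}-E_k).
\]
So $E_k$ decays geometrically.

All updates are Lipschitz and fix $x^*$, and $f(y^t)\le\langle g^t,y^t-x^*\rangle$. Thus $E_{k_0}$ is at most $C$ times the squared distance of the initial state from $x^*$. Conversely, $E_k$ bounds $\|y^{kn}-x^*\|^2$ and $D_k^2$ up to constants. Therefore the virtual update converges linearly from every state, uniformly in $F$.

\subsubsection{Heterogeneous Losses}
Choose $K$ such that $K$ cloud rounds of the virtual update halve the distance of any state from $x^*$. After a cloud aggregation, all workers have the same state. Start a virtual update from it. Every operation is linear in the stored vectors and the gradients, and
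\[
\|\nabla F_i(x)-\nabla F(x')\|\le\delta+\beta\|x-x'\| .
\]
By induction over $Kn$ iterations, every worker stays within $C\delta$ of the virtual update. So the distance $d$ from $x^*$ is replaced by at most $d/2+C\delta$ after $K$ rounds, and it is at most $C(d+\delta)$ in between. This proves convergence in the sense of Definition~\ref{def:conv}. The same comparison over one round gives $\bar\varepsilon=O(\delta^2)$ for exact gradients.

\subsubsection{Divergence}
Let $\Gamma>1$, and work in dimension one with identical losses. List the points $y^t,x^t$ in the order in which they are produced. Each increment in this list is either $-\eta g^t$ or a nonnegative combination of earlier increments. We call this property \emph{monotonicity}.

Let $\mathbf d_k$ collect the differences between the stored points after $k$ rounds. Here $\mathbf d_k=P_k$. Then $\mathbf d_{k+1}=A\mathbf d_k+\mathbf b_k$, where $\mathbf b_k$ is a fixed linear function of the gradients of the round. With zero gradients and $P=1$, monotonicity gives $\Delta\ge1$. So by \eqref{eq:link}, $A$ has the simple eigenvalue $\lambda=1-\nu\Delta>1$. Let $L$ be a corresponding left eigenvector.

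Start from rest under the constant gradient $-1$. By monotonicity, this run dominates the run in which only the first gradient is nonzero. Hence $|L\mathbf d_k|$ grows like $\lambda^k$.

For the Huber loss the gradients are bounded, so $|L\mathbf d_{k+1}|\ge\lambda|L\mathbf d_k|-C$. If $x^0$ is far enough from the minimizer, the gradient stays constant until $|L\mathbf d_k|>2C/(\lambda-1)$. The run then diverges.

For $\mu x^2/2$, use the coordinates $(\mu y^{kn},\mathbf d_k)$. The map of one round is linear and depends continuously on $\mu$. At $\mu=0$ it describes motion under a constant gradient. It then has the simple eigenvalue $\lambda$, and the rest state $(1,0)$ has a nonzero component along it. Both properties persist for small $\mu>0$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

Take $f=F$, $x^*=0$ and $F(0)=0$. The affine function
\[
h(v)=\sum_iw_i\big[F_i(x_i^{t-1})+\langle\nabla F_i(x_i^{t-1}),v-x_i^{t-1}\rangle\big]
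\]
lies below $F$, and smoothness gives
\[
F(y^t)\le h(y^t)+\frac\beta2\|y^t-x^{t-1}\|^2+\frac\beta2\sum_iw_i\|x_i^{t-1}-x^{t-1}\|^2 .
\]
Let $\zeta^t=g^t-\nabla h$ be the gradient noise. Since $\eta\beta\le1$,
\[
\varepsilon_t(v)\le-\langle\zeta^t,y^t-v\rangle+\frac\beta2\sum_iw_i\|x_i^{t-1}-x^{t-1}\|^2 .
\]
The point $u_t$ is determined before step $t$, so $\E\,\varepsilon_t(u_t)\le\bar\varepsilon$.

Apply Theorem~\ref{thm:cert} with $\psi=\nu/2$ and $u=0$. Write $y_k=y^{kn}$, and use the notation of \eqref{eq:Pnext}. Since $Q_k+\nu y_k=P_{k+1}+\nu y_{k+1}$, the squared norms in \eqref{eq:cert} add up to
\[
\frac12\Big(\|P_k\|^2+\|P_k+\nu y_k\|^2-\|P_{k+1}+\nu y_{k+1}\|^2-\|Q_k\|^2-2c\|e_k\|^2\Big).
\]
We have $r^2+\alpha^2/(2c)=(1+r^2)/2$. So \eqref{eq:Pnext} and Cauchy--Schwarz give
\[
\|Q_k\|^2+2c\|e_k\|^2\ge\frac2{1+r^2}\|P_{k+1}\|^2\ge(1+\alpha)\|P_{k+1}\|^2 .
\]
Define
\[
\mathcal L_k=\E\Big[\phi F(y_k)+\frac{(1+\alpha)\|P_k\|^2+\|P_k+\nu y_k\|^2}{4\eta}\Big],\qquad
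\mathcal E_k=\E\Big[\phi F(y_k)+\frac{\|P_k\|^2}{2\eta}\Big].
\]
Using $n\nu=\alpha\phi$ and $\omega_t\le\phi$, we obtain
\begin{equation}\label{eq:lyap}
\mathcal L_{k+1}\le\mathcal L_k-\frac\alpha2\mathcal E_k+n\phi\bar\varepsilon,\qquad\mathcal L_0=\phi G+\frac{\nu^2R^2}{4\eta}.
\end{equation}
Summing over $k<T/n$ and using $\phi\le M$ proves \eqref{eq:convex}.

Under strong convexity, $\|y_k\|^2\le2F(y_k)/\mu$. Hence
\[
\mathcal L_k\le\E\Big[\phi F(y_k)+\frac{\|P_k\|^2}\eta+\frac{\nu^2\|y_k\|^2}{2\eta}\Big]\le\Big(2+\frac{\nu^2}{\eta\mu\phi}\Big)\mathcal E_k .
\]
So \eqref{eq:lyap} gives $\mathcal L_{k+1}\le(1-n/T_*)\mathcal L_k+n\phi\bar\varepsilon$, where $n/T_*\le1/4$. Iterate this bound, divide by $\phi$, and use $\phi\ge M/2$ to obtain \eqref{eq:rate}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $\chi=\eta\mu n\Theta$. Then $\chi\le2\eta\mu n^2/M\le1/18$. Consider the round $[0,n]$ from an arbitrary state $(y^0,P)$, and put $q^t=P-\eta\sum_{i\le t}g^i$. By \eqref{eq:inv},
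\[
y^t-y^0=\sum_j\gamma_j\big(y^{a_j(t-1)}-y^0\big)+q^t .
\]
The same formula with $q^{t-1}$ in place of $q^t$ gives $x^{t-1}-y^0$. So both differences are nonnegative combinations of $q^0,\dots,q^t$. The total weight is the displacement at time $t$ when $P=1$ and the gradients vanish. By monotonicity it is at most $\Theta$, with equality at $t=n$.

Let $X=\max_{t<n}|x^t|$. Since $|q^t-P|\le\eta\mu nX$, we have $X\le|y^0|+\Theta|P|+\chi X$. Thus
\[
\max\big\{|\Delta-\Theta P|,\ \Theta|Q-P|\big\}\le\chi X\le2\chi\big(|y^0|+\Theta|P|\big).
\]
Let $\mathcal M$ be the map of one round in the coordinates $(y,\Theta P)$. By \eqref{eq:link},
\[
\mathcal M-I=\begin{pmatrix}1&0\\-\alpha&1\end{pmatrix}\begin{pmatrix}\epsilon_{11}&1+\epsilon_{12}\\\epsilon_{21}&\epsilon_{22}\end{pmatrix},\qquad|\epsilon_{ij}|\le2\chi .
\]
Therefore $|\det(\mathcal M-I)|\le4\chi$ and $|\operatorname{tr}(\mathcal M-I)+\alpha|\le6\chi$.

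Let $1-\theta$ be the spectral radius of $\mathcal M$. We claim that
\begin{equation}\label{eq:theta}
\theta\le2\sqrt\chi,\qquad\text{and}\qquad\theta\le\min\{4\alpha,\ 16\chi/\alpha\}\quad\text{if }\alpha\ge\chi .
\end{equation}
By the determinant bound, $\mathcal M-I$ has an eigenvalue of modulus at most $2\sqrt\chi$. This proves the first inequality. The trace gives $\theta\le(\alpha+6\chi)/2$, which is at most $4\alpha$ if $\alpha\ge\chi$. If $\alpha\ge12\chi$, one eigenvalue of $\mathcal M-I$ has modulus at least $\alpha/4$, so the other has modulus at most $16\chi/\alpha$. If $\alpha<12\chi$, the bound $\theta\le16\chi/\alpha$ is trivial.

The actual run starts at a multiple of $(1,0)$. Since $\mathcal M_{12}\ne0$, two consecutive values of $y^{kn}$ determine the state. If $\mathcal M_{21}\ne0$, the starting vector is cyclic, and $\varrho^n=1-\theta$. Otherwise $\varrho^n=\mathcal M_{11}\ge1-2\chi$. In both cases $1-\varrho^n$ satisfies the bounds \eqref{eq:theta}.

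Now $2\sqrt\chi\le n\sqrt{8\eta\mu/M}\le1/2$. The condition $\alpha\ge\chi$ is equivalent to $\nu\ge\eta\mu n$, and
\[
\min\{4\alpha,\ 16\chi/\alpha\}\le n\min\{8\nu/M,\ 16\eta\mu/\nu\}\le64n/T_* .
\]
Both claims follow from $1-x\ge e^{-2x}$ on $[0,1/2]$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:hiermo}}\label{app:hiermo}

\subsubsection{The Certificate of an Edge Round}
Let $\gamma+\gamma_a\le1$. If $\gamma=1$, then $\gamma_a=0$ and Theorem~\ref{thm:region} applies. So assume that $\bar\nu=1-\gamma>0$, and put
\[
a=\gamma_a/\bar\nu\in[0,1],\qquad\rho=\gamma^\tau,\qquad S=(1-\rho)/\bar\nu .
\]
Consider the virtual update of \eqref{eq:hiermo}, with $f$ as in Appendix~\ref{app:region}. Let $P_k,Q_k,\Delta_k$ be the data of $[(k-1)\tau,k\tau]$ for $k\ge2$, and let $e_k=Q_k-\Delta_k/S$.

The single steps of this interval satisfy the hypotheses of Lemma~\ref{lem:glue} with $\Theta=1$ and $r=\gamma$. For a single step, $e=0$. Hence \eqref{eq:remain} and \eqref{eq:ee} give a certificate with the better constant
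\[
c=\frac{S(\tau-S)}{(S-1)^2}\ge\frac{1-\rho}{1+\rho},
\]
where the inequality follows from \eqref{eq:sc} and \eqref{eq:sb}. If $S=1$, then $e_k=0$, and all terms with $e_k$ below are omitted.

Take $\psi=0$ and use \eqref{eq:defect}. Since $\eta^2\sum_t\|g^t\|^2\ge\|Q_k-P_k\|^2/\tau$,
\begin{equation}\label{eq:edge}
\frac{2\eta\tau}S\big[f(y^{k\tau})-f(y^{(k-1)\tau})\big]+\eta\mu\sum_t\|y^t-u_t\|^2\le J_k(P_k),
\end{equation}
where
\[
J_k(P)=\|P\|^2-\|Q_k\|^2-\frac1\tau\|Q_k-P\|^2-c\|e_k\|^2 .
\]

Put $z_k=x_-^{k\tau}-y^{k\tau}$. Summing the worker updates gives
\[
z_k=Q_k-\bar\nu\Delta_k=\rho Q_k+(1-\rho)e_k .
\]
The edge update is
\[
P_{k+1}=z_k+\gamma_a(\Delta_k+z_k-z_{k-1})=(1-a)z_k+a\hat P_{k+1},\qquad\hat P_{k+1}=Q_k+\bar\nu(z_k-z_{k-1}).
\]
The function $J_k$ is convex, so
\[
J_k(P_k)\le(1-a)J_k(z_{k-1})+aJ_k(\hat P_k).
\]
As after \eqref{eq:Pnext}, $\|z_k\|^2\le\|Q_k\|^2+c\|e_k\|^2$. Thus
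\[
J_k(z_{k-1})\le\|z_{k-1}\|^2-\|z_k\|^2 .
\]

\subsubsection{The Term $J_k(\hat P_k)$}
Put $b=\bar\nu\rho$ and $\theta=b/(1-b)$. Maximizing over $\gamma$ gives $b\le\tau^\tau/(\tau+1)^{\tau+1}$. The first four terms of the binomial expansion give $1/b\ge\tau(1+1/\tau)^{\tau+1}\ge1+8\tau/3$. Hence $\tau\theta\le3/8$.

Define
\[
p_k=Q_k-\bar\nu z_{k-1},\qquad h_k=\bar\nu z_k-\theta p_k,\qquad v=p_k-p_{k-1}.
\]
Then $\hat P_k=p_{k-1}+\bar\nu z_{k-1}$ and $Q_k-\hat P_k=v$. Substitution gives
\begin{align}
h_k&=b(h_{k-1}-\theta v)+\bar\nu(1-\rho)e_k,\label{eq:h}\\
J_k(\hat P_k)&=(1+\theta)\big(\|p_{k-1}\|^2-\|p_k\|^2\big)+2\tau\|h_{k-1}\|^2-B-c\|e_k\|^2,\label{eq:J}
\end{align}
where
\[
B=2\tau\|h_{k-1}\|^2+2\langle h_{k-1},v\rangle+(1/\tau-\theta)\|v\|^2 .
\]
This quadratic form has determinant $1-2\tau\theta\ge1/4$. Inverting its matrix yields
\[
\|h_{k-1}-\theta v\|^2\le\frac{1+\tau\theta+2\tau^2\theta^2}{\tau(1-2\tau\theta)}\,B\le\frac7\tau B .
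\]
By \eqref{eq:AB}, $\tau-S\ge(\tau-1)(1-\rho)/2$. Therefore
\[
\|\bar\nu(1-\rho)e_k\|^2\le\frac\zeta\tau\,c\|e_k\|^2,\qquad\zeta=\frac{2\tau}{\tau-1}(1-\gamma)\gamma^2(1-\gamma^{\tau-1})^2,
\]
with $\zeta=0$ for $\tau=1$. Now use $(1-\gamma)^3\gamma^2\le108/3125$ for $\tau=2,3$, and $(1-\gamma)\gamma^2\le4/27$ for $\tau\ge4$. We get the following upper bounds.
\[
\begin{array}{c|cccc}
\tau&1&2&3&\ge4\\\hline
7b^2&0.438&0.154&0.078&0.078\\
\zeta&0&0.139&0.415&0.396
\end{array}
\]
In every case $7b^2+\zeta\le1/2$. By \eqref{eq:h} and Cauchy--Schwarz, $2\tau\|h_k\|^2\le B+c\|e_k\|^2$. So \eqref{eq:J} gives
\[
J_k(\hat P_k)\le V_{k-1}-V_k,\qquad V_k=(1+\theta)\|p_k\|^2+2\tau\|h_k\|^2 .
\]

\subsubsection{Derivation of Theorem~\ref{thm:hiermo}}
By \eqref{eq:edge}, the energy
\[
E_k=\frac\tau Sf(y^{k\tau})+\frac{(1-a)\|z_k\|^2+aV_k}{2\eta}
\]
satisfies \eqref{eq:diss} with $n=\tau$, for $k\ge2$. Its second term is a nonnegative quadratic form in recent increments of $y$. The second and third parts of Appendix~\ref{app:region} now apply without change. The third part uses the fact that the cloud synchronizes all buffers.

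Suppose instead that $\gamma+\gamma_a>1$. Let $\mathbf d=(P,z)$, $\rho=\gamma^\tau$ and $S=1+\dots+\gamma^{\tau-1}$. With zero gradients, one edge round multiplies $\mathbf d$ by
\[
A=\begin{pmatrix}\rho+\gamma_a(S+\rho)&-\gamma_a\\\rho&0\end{pmatrix}.
\]
We have $\det A\ge0$ and $\det(I-A)=(1-\gamma-\gamma_a)S<0$. So one eigenvalue exceeds one, and the other lies in $[0,1)$. The vector $(1,0)$ is not an eigenvector for the smaller one. Recursion \eqref{eq:hiermo} also has the monotonicity property. The last part of Appendix~\ref{app:region} therefore applies. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:private}}\label{app:private}

The difference between the two edges obeys \eqref{eq:hiermo} with the gradient $\mu x+2\delta$. A cloud aggregation sets the differences in $x$ and $y$ to zero. Only the difference $b_p$ of the edge buffers survives the $p$th aggregation. Hence
\[
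b_{p+1}=\Lambda(\mu)\,b_p+\Omega(\mu)\,\delta,\qquad b_0=0,
\]
for polynomials $\Lambda$ and $\Omega$. By monotonicity, $\Omega(0)\ne0$.

To bound $\Lambda(0)$, set the gradients to zero and take $b_p=-1$. Nothing moves during the first edge round. At its end the buffer becomes $0$, and the edge adds $\gamma_a$ to $x$.

A unit added to $x$ moves $x_-$ by $1+\gamma+\dots+\gamma^\tau$ over the next edge round. So the buffer advances by $\xi$ in the second round. In each later round it advances by at least $\xi$ times its previous advance, because earlier additions contribute nonnegatively. Thus
\[
|\Lambda(0)|\ge\xi+\dots+\xi^{\pi-1}>1 .
\]
For small $\mu$ we still have $|\Lambda(\mu)|>1$ and $\Omega(\mu)\ne0$, so $|b_p|\to\infty$. The buffers are copies of worker models, which proves the claim. \hfill$\square$

\end{document}
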